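\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sep}{\mathrm{Sep}}

\title{Approximating the nonnegative quartics in fifteen variables needs
semidefinite programs of size a power of $1/\eps$, at any factor width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every semidefinite lift which approximates the normalized
nonnegative quartic forms in $15$ variables to within $\eps$ has order at least
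$c\,\eps^{-1/65}$. The blocks of the lift may have any size. The same bound
holds for nonnegative forms of any fixed even degree at least four in any fixed
number $n\ge15$ of variables, for the corresponding moment bodies, and for
separable states of fixed local dimension at least $14$. Scheiderer and Fawzi
showed that these sets have no exact lift. Our result rules out, in addition,
approximate lifts of size polylogarithmic in $1/\eps$. Linear programs attain
size polynomial in $1/\eps$, so on these sets an increase of the \emph{factor
width} can at best improve the exponent. The question is prompted by the factor
width algorithm of Kirschner and de Klerk [arXiv:2301.06368, 2023].
\end{abstract}

\section{Introduction}\label{sec:intro}

The factor width approach to polynomial optimization makes two approximations.
Nonnegativity of a polynomial is first replaced by a semidefinite program (SDP).
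The large matrix variable of this program is then replaced by a sum of small
positive semidefinite (psd) blocks \cite{AM}. The second error can be removed
cheaply. Building on \cite{AH,RS}, Kirschner and de Klerk \cite{KdK} solve a
given SDP over rescaled factor width cones in a number of steps proportional to
$\log(1/\eps)$. It is natural to ask whether the first error can be removed at a
similar price. For a fixed degree and a fixed number of variables, is there an
SDP of size polylogarithmic in $1/\eps$ that describes the nonnegative
polynomials to accuracy $\eps$? We show that in general there is none, however
large the blocks are.

The absence of an exact description does not settle such a question. The
second-order cone is not polyhedral, yet Ben-Tal and Nemirovski \cite{BTN}
approximate it by linear programs of size logarithmic in $1/\eps$. For SDPs, the
exact question was answered by Scheiderer \cite{Sch}. He disproved the conjecture
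of Helton and Nie \cite{HN} that all convex semialgebraic sets are projections of
spectrahedra, and the cones of nonnegative forms outside Hilbert's cases are among
his examples. Fawzi \cite{FawziSep} obtained the analogous result for separable
states, and further examples appear in \cite{BKT}. These theorems concern
$\eps=0$ and give no rate.

The quantitative lower bounds we know of are of three kinds. Some concern one
particular hierarchy of SDPs \cite{Stengle,BS}. Some restrict the size of the
blocks, as in \cite{SP}; see \cite{FawziSOC,Averkov} for exact lifts with small
blocks. The remaining ones allow arbitrary SDPs but let the set vary
\cite{BDP,LRS,KL,GHR}. The closest of these is due to Gharibian, Hecht and
Rudolph \cite{GHR}. They show that approximating the separable states of large
local dimension $n$ to small accuracy $\eps$ needs size
$n^{c\min\{\eps^{-1/3},\,n^{\alpha}\}}$, for any $0<\alpha<2/7$. For fixed $n$ this
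stays bounded as $\eps\to0$. To our knowledge, no lower bound that is a power of
$1/\eps$ was known for arbitrary SDPs and any single semialgebraic set.

\subsection{Approximate lifts}\label{subsec:lifts}

We write $\Sym^N$ for the real symmetric $N\times N$ matrices, $\Sym^N_+$ for the
psd cone, and $\langle X,Y\rangle=\tr(XY)$.

\begin{definition}
A convex set $\mathcal K'$ has a \emph{lift of order} $N\ge1$ if
$\mathcal K'=\pi(\Sym^N_+\cap L)$ for an affine subspace $L\subseteq\Sym^N$ and an
affine map $\pi$. The lift has \emph{block size} $k$ if all matrices in $L$ are
block diagonal, for a common partition into blocks of order at most $k$.

For a compact convex set $\mathcal K$ in a finite-dimensional normed space, let
$N(\mathcal K,\eps)$ be the least order of a lift of a set within Hausdorff
distance $\eps$ of $\mathcal K$. Let $N_k(\mathcal K,\eps)$ be the least order
among such lifts with block size $k$.
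\end{definition}

Inner and outer approximations are both allowed, and the data $L$ and $\pi$ may
depend on $\eps$ in any way. The choice of norm only affects constants.

Let $\nu$ be the uniform probability measure on the unit sphere of $\R^n$. We
consider the following three compact convex semialgebraic sets:
\begin{align*}
\mathcal P_{n,2q}&=\Big\{f\text{ a form of degree }2q\text{ on }\R^n:\
   f\ge0,\ \textstyle\int f\,d\nu=1\Big\},\\
\mathcal M_{n,2q}&=\mathrm{conv}\big\{\xi^{\otimes2q}:\ \xi\in\R^n,\ |\xi|=1\big\},\\
\Sep_n&=\mathrm{conv}\big\{\psi\psi^*\otimes\phi\phi^*:\
   \psi,\phi\in\C^n,\ |\psi|=|\phi|=1\big\}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $\mathcal K$ be $\mathcal P_{n,2q}$ or $\mathcal M_{n,2q}$ with $n\ge15$ and
$q\ge2$, or let $\mathcal K=\Sep_n$ with $n\ge14$. There is a constant $c>0$,
depending only on $\mathcal K$ and the norm, such that
\[
  N(\mathcal K,\eps)\ \ge\ c\,\eps^{-1/65}\qquad\text{for all }\eps>0 .
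\]
More precisely, let $s=\lfloor (n-5)/2\rfloor$ in the first two cases and
$s=\lfloor (n-4)/2\rfloor$ in the third. Then $1/65$ may be replaced by any
positive number below $(s-4)/(12s+4)$, with $c$ depending also on that number.
\end{theorem}

\subsection*{Outline of the paper}

The rest of this section relates Theorem~\ref{thm:main} to the factor width cone.
Section~\ref{sec:fact} translates it into a statement about psd factorizations
and describes the method. The two steps of the proof are carried out in
sections~\ref{sec:smooth} and~\ref{sec:sos}, which are independent of each other.
Section~\ref{sec:complexity} combines them and derives consequences for
hierarchies of relaxations and for disentanglers. Section~\ref{sec:discussion}
lists what remains open.

\subsection{The factor width cone}

A matrix belongs to $\mathrm{FW}_M(k)$ if it is a sum of psd matrices of order
$M$, each supported on one $k\times k$ principal submatrix \cite{Boman}. Every
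affine image of an affine slice of this cone has a lift of block size $k$ and
order $k\binom Mk$. This remains true after any change of basis
$X\mapsto BXB^T$. The values $k=1$ and $k=2$ give linear and second-order cone
programs, and $k=M$ gives all SDPs. The following corollary says that, for
nonnegative forms, all these classes are polynomially equivalent as functions of
the accuracy.

\begin{corollary}\label{cor:fw}
Fix $n\ge15$ and $q\ge2$. There are constants $c,C>0$ such that, for all
$0<\eps<1$ and all $k\ge1$,
\[
  c\,\eps^{-1/65}\ \le\ N_k(\mathcal P_{n,2q},\eps)\ \le\
  N_1(\mathcal P_{n,2q},\eps)\ \le\ C\,\eps^{-(n-1)/2}.
\]
\end{corollary}

The constants do not depend on $k$, so the width may grow as $\eps$ decreases.
The upper bound is elementary, and we include its proof in
section~\ref{sec:complexity}.

\section{Lifts and factorizations}\label{sec:fact}

Lifts are studied through factorizations of slack functions, as in Gouveia,
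Parrilo and Thomas \cite{GPT}. We will integrate the factors, so we need a
version of their argument that produces measurable ones. We use semialgebraic
choice: a semialgebraic family of nonempty sets has a semialgebraic selection
\cite[Chapter~6]{vdD}. Semialgebraic maps are Borel measurable.

\begin{lemma}\label{lem:fact}
Let $\mathcal K$ be a compact convex set. Let $(\varphi_i)_{i\in I}$ be a
semialgebraic family of points of $\mathcal K$. Let $(\ell_j)_{j\in J}$ be a
semialgebraic family of affine functions that are nonnegative on $\mathcal K$ and
have Lipschitz constant at most $\Gamma$. If $N=N(\mathcal K,\eps)$, then there
are Borel maps $U:I\to\Sym_+^{N+1}$ and $V:J\to\Sym_+^{N+1}$ with
\[
  \big|\langle U(i),V(j)\rangle-\ell_j(\varphi_i)\big|\le3\Gamma\eps
  \qquad(i\in I,\ j\in J).
\]
\end{lemma}

\begin{proof}
Let $\mathcal K'=\pi(\Sym^N_+\cap L)$ be within distance $\eps$ of $\mathcal K$.
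After restricting to the range of a feasible matrix of maximal rank, we may assume
that $L$ contains a positive definite matrix. This can only lower the order, and
we pad with zeros at the end.

For each $i$ there is an $X_i\in\Sym^N_+\cap L$ with
$\|\pi(X_i)-\varphi_i\|\le2\eps$. For each $j$ the function $\ell_j+\Gamma\eps$
is nonnegative on $\mathcal K'$. By strong duality there are $Y_j\succeq0$ and
$\mu_j\ge0$ with
\[
  \ell_j(\pi(X))+\Gamma\eps=\langle X,Y_j\rangle+\mu_j\qquad\text{for all }X\in L.
\]
These conditions are semialgebraic (for a Euclidean norm, and hence for any norm
at the cost of a constant in $\Gamma$), so $X_i$ and $(Y_j,\mu_j)$ can be chosen
semialgebraically. Put $U(i)=X_i\oplus1$ and $V(j)=Y_j\oplus\mu_j$.
\end{proof}

Since all norms are equivalent, we use a Euclidean norm from now on.

\subsection{A family of slack functions}

The following data are fixed in sections~\ref{sec:fact} to~\ref{sec:sos}.

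\begin{assumption}\label{ass}
$P$ is a form of degree $2p$ in $r$ variables that is not a sum of squares of
polynomials. The integer $s$ satisfies $s>\max\{2p,\,r/2\}$, and $d=2s$.
\end{assumption}

Unless stated otherwise, constants depend only on $P$ and $s$. Put
\[
  \Omega=[0,1]^r,\qquad
  \mathcal U=[0,1]^d\times\Omega,\qquad
  \mathcal V=[0,1]^{r\times d}\times[-d,1]^r .
\]
An element $(x,y)$ of $\mathcal U$ is a point of $\R^{d+r}$. An element $(A,b)$ of
$\mathcal V$ describes the $d$-dimensional plane $y=Ax+b$.

\begin{definition}
An \emph{$\eps$-factorization of order $N$} is a pair of Borel maps
$U:\mathcal U\to\Sym^N_+$ and $V:\mathcal V\to\Sym^N_+$ such that
\begin{equation}\label{eq:fact}
  \big|\langle U(x,y),V(A,b)\rangle-P(y-Ax-b)\big|\le\eps
\end{equation}
for all $(x,y)\in\mathcal U$ and $(A,b)\in\mathcal V$.
\end{definition}

\subsection*{Main method}

We will show that an $\eps$-factorization has order at least a power of $1/\eps$.
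The obstruction is the one found by Scheiderer \cite{Sch}. If the factors are
smooth near a point and have smooth square roots there, then the lowest order
terms of their Taylor expansions write $P$ as a sum of squares. For $\eps=0$ one
can apply this at a generic point. For $\eps>0$ two difficulties arise.

First, the factors may oscillate at every scale down to $\eps$, and the
construction of \cite{BTN} shows that such oscillation can be useful. We deal with
this by averaging $V$ over the planes through a given point. This is a Radon
transform. It keeps the matrices psd and gains $d/2$ derivatives. On a suitable
small cube, the average is therefore close to a positive definite matrix
polynomial of bounded degree.

Second, this matrix polynomial need not be a sum of squares, and its condition
number may be arbitrarily bad. However, its quadratic forms are sums of squares
divided by products of its leading principal minors. These minors have degree
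$O(N)$. Around most points they are nearly constant, in the multiplicative sense,
at a scale $N^{-O(1)}$ which does not depend on the conditioning. At that scale we
can compare $P$ with a true sum of squares.

The plan of composing a polynomial that is not a sum of squares with a mixing
map, and then replacing one factor by a square, is modelled on Lee, Raghavendra
and Steurer \cite{LRS}. They work on the Boolean cube and use entropy. The
smoothing property of the Radon transform is classical \cite{Natterer}. It also
underlies the high--low inequality of incidence geometry; see \cite{CPZ}.

\section{Smoothing of the factors}\label{sec:smooth}

We begin by normalizing the factors. This is an averaged form of the rescaling of
Bri\"et, Dadush and Pokutta \cite{BDP}.

\begin{lemma}\label{lem:norm}
Suppose that an $\eps$-factorization of order $N$ exists, with $\eps\le1$. Then
there are Borel maps $U:\mathcal U\to\Sym^N_+$, $V:\mathcal V\to\Sym^N_+$ and a
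null set $Z\subset\mathcal U$ such that \eqref{eq:fact} holds on
$(\mathcal U\setminus Z)\times\mathcal V$, and
\[
  \int_{\mathcal U}\tr U\le N,\qquad \tr V(A,b)\le C_0\quad\text{on }\mathcal V,
\]
where $C_0$ is a constant.
\end{lemma}

\begin{proof}
By \eqref{eq:fact}, all values $\langle U,V\rangle$ are at most a constant $C_0$.
Let $E$ be the span of the ranges of the values of $V$. Compressing $U$ to $E$
does not change the inner products. Some finite sum of values of $V$ is positive
definite on $E$, so the compressed map $U$ is bounded.

Let $\bar U=\int_{\mathcal U}U$, and let $\bar U^\dagger$ be its pseudo-inverse.
Outside a null set $Z$, the range of $U(x,y)$ lies in the range of $\bar U$.
Replace $U$ by $(\bar U^\dagger)^{1/2}U(\bar U^\dagger)^{1/2}$ and $V$ by
$\bar U^{1/2}V\bar U^{1/2}$. This preserves the inner products outside $Z$. The
trace of the new $U$ integrates to $\operatorname{rank}\bar U\le N$. The trace of
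the new $V$ is $\langle\bar U,V\rangle\le C_0$, because $\mathcal U$ has measure
one.
\end{proof}

For a domain $Q\subseteq\R^r$ we use the Sobolev seminorm
\[
  |g|_{s,Q}^2=\sum_{|\alpha|=s}\|\partial^\alpha g\|^2_{L^2(Q)} .
\]
For a matrix-valued function we sum this expression over the entries.

\begin{lemma}\label{lem:radon}
Let $g$ be a bounded Borel function with compact support on
$[0,1]^{r\times d}\times\R^r$, and put
\[
  g_x(y)=\int_{[0,1]^{r\times d}}g(A,y-Ax)\,dA .
\]
Then $g_x\in H^s(\R^r)$ for almost every $x\in[0,1]^d$, and
\[
  \int_{[0,1]^d}|g_x|^2_{s,\R^r}\,dx\le(2\pi\sqrt r)^d\,\|g\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Denote by a hat the unitary Fourier transform in the last $r$ variables, and let
$a_1,\dots,a_r$ be the rows of $A$. Then
\[
  \hat g_x(\omega)=\int\hat g(A,\omega)\,
  \exp\Big(-i\sum_{j=1}^r\omega_j\,a_j\cdot x\Big)\,dA .
\]
Fix $\omega\ne0$ and choose $j$ with $|\omega_j|\ge|\omega|/\sqrt r$. Let $A'$
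consist of the rows other than $a_j$. The Cauchy--Schwarz inequality in $A'$ gives
\[
  |\hat g_x(\omega)|^2\le
  \int\Big|\int\hat g(A,\omega)\,e^{-i\omega_j\,a_j\cdot x}\,da_j\Big|^2dA' .
\]
We integrate over $x\in\R^d$ and apply Plancherel's theorem in $a_j$. This yields
\[
  \int_{\R^d}|\hat g_x(\omega)|^2\,dx\le
  \Big(\frac{2\pi\sqrt r}{|\omega|}\Big)^{d}\int|\hat g(A,\omega)|^2\,dA .
\]
Now multiply by $|\omega|^d=|\omega|^{2s}$, integrate over $\omega$, and use
$\sum_{|\alpha|=s}|\omega^\alpha|^2\le|\omega|^{2s}$. Each $g_x$ is in $L^2$, so it
is in $H^s$ whenever its seminorm is finite.
\end{proof}

We need the following standard estimate, which uses $s>r/2$.

\begin{theorem}[Sobolev, Bramble--Hilbert; see {\cite[Chapter~4]{BrennerScott}}]
\label{thm:bh}
Let $Q\subset\R^r$ be a cube of side $\rho$ and let $g\in H^s(Q)$. Then $g$ has a
continuous representative, and there is a polynomial $T$ of degree at most $s-1$
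with
\[
  \max_Q|g-T|\le C_{r,s}\,\rho^{\,s-r/2}\,|g|_{s,Q}.
\]
\end{theorem}

The next lemma completes the first step. It replaces an arbitrary factor by a
polynomial one.

\begin{lemma}\label{lem:poly}
There is a constant $C_1\ge1$ with the following property. Suppose that an
$\eps$-factorization of order $N$ exists, with $\eps\le1$, and let $1/\rho$ be a
positive integer. Then there are a symmetric $N\times N$ matrix polynomial $T$ of
degree at most $s-1$, positive definite on $\Omega$, and a set $W\subseteq\Omega$
of measure at least $1/2$, such that for every $w_0\in W$ some $U_0\succeq0$
satisfies
\[
  \max_{w\in\Omega}\big|\langle U_0,T(w)\rangle-P(w-w_0)\big|
  \le\rho^{-2p}\eps+C_1N\rho^{\,s-2p}.
\]
\end{lemma}

\begin{proof}
Take $U$, $V$ and $Z$ from Lemma~\ref{lem:norm}. Extend $V$ by zero to all
$b\in\R^r$ and define
\[
  M_x(y)=\int_{[0,1]^{r\times d}}V(A,y-Ax)\,dA\ \succeq\ 0 .
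\]
For $(x,y)\in\mathcal U$ we have $y-Ax\in[-d,1]^r$. Hence we may apply
\eqref{eq:fact} at the point $(x,y_0)$ with $b=y-Ax$, and average over $A$. Since
$P$ is even, this gives
\begin{equation}\label{eq:avg}
  \big|\langle U(x,y_0),M_x(y)\rangle-P(y-y_0)\big|\le\eps
  \qquad\big((x,y_0)\in\mathcal U\setminus Z,\ y\in\Omega\big).
\end{equation}

The Frobenius norm of a psd matrix is at most its trace, so $\|V\|_F\le C_0$.
Apply Lemma~\ref{lem:radon} to each entry of $V$ and sum. We find that
$\int|M_x|^2_{s,\R^r}\,dx$ is bounded by a constant that does not depend on $N$.
Divide $\Omega$ into $\rho^{-r}$ cubes $Q$ of side $\rho$. For some constant $C_2$,
\[
  \sum_Q\int_{[0,1]^d}\Big(\frac1N\int_Q\tr U(x,y)\,dy+|M_x|^2_{s,Q}\Big)dx\le C_2 .
\]
So there is a cube $Q$ for which the expression in parentheses is at most
$C_2\rho^r$ on a set of $x$ of positive measure. Fix such an $x$, for which also
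$M_x\in H^s$ and the section of $Z$ at $x$ is null. We replace $M_x$ by its
continuous representative. This is still psd and still satisfies \eqref{eq:avg}.

Theorem~\ref{thm:bh}, applied entrywise, gives a symmetric matrix polynomial $T_0$
of degree at most $s-1$ with
\[
  \max_{y\in Q}\|M_x(y)-T_0(y)\|_F\le C_{r,s}\,\rho^{\,s-r/2}|M_x|_{s,Q}
  \le\eta:=C_{r,s}\sqrt{C_2}\,\rho^s .
\]
Then $T_1=T_0+2\eta I$ is positive definite on $Q$, and it differs from $M_x$ by at
most $3\eta$ in operator norm.

By Markov's inequality, the points $y_0\in Q$ with $(x,y_0)\notin Z$ and
$\tr U(x,y_0)\le2C_2N$ make up at least half of $Q$. For these points,
\eqref{eq:avg} gives
\[
  \max_{y\in Q}\big|\langle U(x,y_0),T_1(y)\rangle-P(y-y_0)\big|\le\eps+6C_2N\eta .
\]
Finally write $Q=y_Q+\rho\,\Omega$, put $T(w)=\rho^{-2p}T_1(y_Q+\rho w)$, and use
the homogeneity of $P$.
\end{proof}

\section{Relation of matrix polynomials to sums of squares}\label{sec:sos}

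In this section we show that the error in Lemma~\ref{lem:poly} cannot be smaller
than an inverse power of $N$.

\begin{lemma}\label{lem:key}
There is a constant $c_0\in(0,1]$ with the following property. Let $T$ be a
symmetric $N\times N$ matrix polynomial of degree at most $s-1$ that is positive
definite on $\Omega$. Then there is a set $G\subseteq\Omega$ of measure greater
than $1/2$ such that, for all $w_0\in G$ and all $U_0\succeq0$,
\[
  \max_{w\in\Omega}\big|\langle U_0,T(w)\rangle-P(w-w_0)\big|
  \ \ge\ c_0\,\big(N^3\log 2N\big)^{-2p}.
\]
\end{lemma}

No bound on the coefficients of $T$, on its smallest eigenvalue or on $U_0$ is
assumed. The proof uses three auxiliary results. The first is Jacobi's formula for
completing squares. Let $\Delta_i(w)$ be the $i$-th leading principal minor of
$T(w)$, with $\Delta_0=1$.

\begin{lemma}\label{lem:jacobi}
Let $T$ be as in Lemma~\ref{lem:key} and let $U_0\succeq0$. There are polynomials
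$R_{il}$, $1\le i,l\le N$, of degree at most $(s-1)N$ such that
\[
  \langle U_0,T(w)\rangle=\sum_{i,l}\frac{R_{il}(w)^2}{\Delta_{i-1}(w)\Delta_i(w)}
  \qquad(w\in\Omega).
\]
\end{lemma}

\begin{proof}
For $j\ge i$, let $\Delta_{ij}$ be the minor of $T$ with rows $1,\dots,i$ and
columns $1,\dots,i-1,j$. After the first $i-1$ variables are eliminated, the
$(i,j)$ entry of the Schur complement is $\Delta_{ij}/\Delta_{i-1}$. In particular,
the next pivot is $\Delta_i/\Delta_{i-1}$. Therefore, for $a\in\R^N$,
\[
  a^TTa=\sum_{i=1}^N\frac{\big(\sum_{j\ge i}\Delta_{ij}a_j\big)^2}{\Delta_{i-1}\Delta_i}.
\]
Apply this to each of the $N$ columns of $U_0^{1/2}$ and sum.
\end{proof}

The denominators in Lemma~\ref{lem:jacobi} do not depend on $U_0$. We show next
that they vary slowly around most points. The argument is the usual estimate for
the logarithmic derivative of a polynomial, which goes back to Boole and Cartan.

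\begin{lemma}\label{lem:flat}
Let $\Delta_1,\dots,\Delta_N$ be polynomials of degree at most $m$ that are
positive on $\Omega$. Let $\theta\in\R^r\setminus\{0\}$, $0<\kappa<1$ and
$0<\tau\le1/4$. Outside a subset of $\Omega$ of measure at most
$C_\theta\,\kappa^{-1}Nm\,\tau\log(1/\tau)$, every $w\in\Omega$ satisfies
\[
  \Big|\log\frac{\Delta_i(w+t\theta)}{\Delta_i(w)}\Big|\le\kappa
  \qquad\text{for all $i$ and all $|t|\le\tau$ with $w+t\theta\in\Omega$.}
\]
Here $C_\theta$ depends only on $r$ and $\theta$.
\end{lemma}

\begin{proof}
The exceptional set is semialgebraic, hence measurable. By Fubini's theorem it is
enough to bound it on each line $t\mapsto w'+t\theta$ that meets $\Omega$. The
parameters of the points of $\Omega$ on such a line form an interval $I$ of length
at most $\lambda=\sqrt r/|\theta|$.

The restrictions of the $\Delta_i$ to the line are nonzero polynomials. Together
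they have at most $Nm$ complex roots $\zeta$, counted with multiplicity. Put
\[
  \Phi(t_0)=\sum_\zeta\min\Big\{1,\frac{2\tau}{|t_0-\zeta|}\Big\}.
\]
Suppose that $\Phi(t_0)\le\kappa$. Then $|t_0-\zeta|>2\tau$ for every root. For
complex $z$ with $|z|\le1/2$ we have $\big|\log|1+z|\big|\le2|z|$. Hence, for
$|t|\le\tau$,
\[
  \sum_\zeta\Big|\log\Big|1+\frac t{t_0-\zeta}\Big|\Big|\le\Phi(t_0)\le\kappa ,
\]
and the point with parameter $t_0$ is not exceptional. On the other hand,
\[
  \int_I\Phi\le Nm\int_{-\lambda}^{\lambda}\min\Big\{1,\frac{2\tau}{|t|}\Big\}dt
  \le C\,Nm\,\tau\log(1/\tau),
\]
where $C$ depends only on $\lambda$. Markov's inequality completes the proof.
\end{proof}

The last auxiliary result is a weighted Bernstein--Walsh inequality. It lets us
truncate a polynomial of high degree that is small near the origin.

\begin{lemma}\label{lem:taylor}
Let $f(t)=\sum_{j=0}^mf_jt^j$, $m\ge1$, have coefficients in a Euclidean space. Let
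$\tau>0$, $0<\kappa\le1/2$ and $\sigma=\kappa\tau/m$. If
$|f(t)|\le(t^2+\sigma^2)^{p/2}$ for all $t\in[-\tau,\tau]$, then
\[
  \Big|\sum_{j>p}f_j\sigma^j\Big|\le2^{p+1}e\,\kappa\,\sigma^p .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\tau=1$. For a complex variable $u$ define
\[
  F(u)=u^mf\Big(\frac{u+u^{-1}}2\Big),\qquad h(u)=\frac{1+u^2}2+\sigma .
\]
The function $F$ is a polynomial, and $\operatorname{Re}h\ge\sigma$ on the closed
unit disc. If $|u|=1$, then $t=(u+u^{-1})/2$ lies in $[-1,1]$, and the number
$(1+u^2)/2=ut$ has modulus $|t|$ and nonnegative real part. Thus
$|h(u)|^2\ge t^2+\sigma^2$, and $|F|\le|h|^p$ on the unit circle. By the maximum
principle, the same holds on the disc.

Every $z\in\C$ equals $(u+u^{-1})/2$ for some $u$ with $0<|u|\le1$. We have
$\sinh\log(1/|u|)\le|z|$, so $1/|u|\le e^{|z|}$. Also
$|h(u)|=|uz+\sigma|\le|z|+\sigma$. Therefore
\[
  |f(z)|\le e^{m|z|}\,(|z|+\sigma)^p\qquad(z\in\C).
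\]
On the circle $|z|=1/m$ this is at most $e(2/m)^p$. Cauchy's estimate gives
$|f_j|\le e(2/m)^pm^j$, and so
\[
  \sum_{j>p}|f_j|\,\sigma^j\le e(2/m)^p\sum_{j>p}\kappa^j
  \le2e(2/m)^p\kappa^{p+1}=2^{p+1}e\,\kappa\,\sigma^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix a finite set $\Theta$ of nonzero vectors in the unit ball of $\R^r$ on which
no nonzero polynomial of degree at most $2p$ vanishes identically. The sums of
squares of degree at most $2p$ form a closed cone that does not contain $P$. Hence
there is a $\gamma>0$ such that
\begin{equation}\label{eq:gap}
  \max_{\theta\in\Theta}|g(\theta)-P(\theta)|\ge\gamma
  \qquad\text{for every sum of squares $g$ of degree at most $2p$.}
\end{equation}
Let $K\ge1$ bound $|P|$ on the unit ball. Let $\kappa\in(0,1/2]$ be a constant that
depends only on $P$ and is chosen at the end of the proof. Put
\[
  m=(s-1)N,\qquad \tau=\frac{c_1}{N^2\log2N},\qquad \sigma=\frac{\kappa\tau}m .
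\]
Let $G$ be the set of points of $\Omega$ that have distance at least $\tau$ from
the boundary and satisfy the conclusion of Lemma~\ref{lem:flat} for the minors of
$T$ and all $\theta\in\Theta$. The complement of $G$ in $\Omega$ has measure at most
\[
  2r\tau+\sum_{\theta\in\Theta}C_\theta\,\kappa^{-1}(s-1)N^2\tau\log(1/\tau).
\]
If the constant $c_1>0$ is small enough in terms of $\kappa$, then for every $N$
this is less than $1/2$, and $\tau\le1/4$.

Let $w_0\in G$ and $U_0\succeq0$, and write
$H(z)=\langle U_0,T(w_0+z)\rangle$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
  |H(z)-P(z)|\le\kappa\,\sigma^{2p}\qquad\text{whenever }w_0+z\in\Omega .
\end{equation}
We freeze the denominators in Lemma~\ref{lem:jacobi} at $w_0$. That is, we define
the vector-valued polynomial
\[
  R(z)=\bigg(\frac{R_{il}(w_0+z)}{\sqrt{\Delta_{i-1}(w_0)\Delta_i(w_0)}}\bigg)_{i,l},
\]
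which has degree at most $m$. Let $\theta\in\Theta$ and $|t|\le\tau$. Each term of
$|R(t\theta)|^2$ equals the corresponding nonnegative term of $H(t\theta)$ times a
factor in $[e^{-2\kappa},e^{2\kappa}]$. Hence
\begin{equation}\label{eq:mult}
  \big||R(t\theta)|^2-H(t\theta)\big|\le4\kappa\,H(t\theta).
\end{equation}
By \eqref{eq:contra} we have
$H(t\theta)\le Kt^{2p}+\sigma^{2p}\le K(t^2+\sigma^2)^p$. Together with
\eqref{eq:mult}, this gives
\begin{equation}\label{eq:growth}
  |R(t\theta)|\le\sqrt{3K}\,(t^2+\sigma^2)^{p/2}\qquad(|t|\le\tau).
\end{equation}

Let $R_{\le p}$ be the part of $R$ of degree at most $p$. Lemma~\ref{lem:taylor},
applied to $t\mapsto R(t\theta)/\sqrt{3K}$, shows that
\begin{equation}\label{eq:trunc}
  |R(\sigma\theta)-R_{\le p}(\sigma\theta)|\le\sqrt{3K}\,2^{p+1}e\,\kappa\,\sigma^p .
\end{equation}
We now use \eqref{eq:contra}--\eqref{eq:trunc} at $t=\sigma$. They give
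\[
  \big||R_{\le p}(\sigma\theta)|^2-\sigma^{2p}P(\theta)\big|\le C_3\,\kappa\,\sigma^{2p}
  \qquad(\theta\in\Theta),
\]
where $C_3$ depends only on $p$ and $K$. The polynomial
$g(z)=\sigma^{-2p}|R_{\le p}(\sigma z)|^2$ is a sum of squares of degree at most
$2p$, and it is within $C_3\kappa$ of $P$ on $\Theta$. With
$\kappa=\min\{1/2,\gamma/(2C_3)\}$ this contradicts \eqref{eq:gap}.

So \eqref{eq:contra} fails. As $\kappa\sigma^{2p}$ is a constant multiple of
$(N^3\log2N)^{-2p}$, the lemma follows.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection*{The two steps combined}

Lemmas~\ref{lem:poly} and~\ref{lem:key} bound the same quantity from opposite
sides. Comparing them gives our general lower bound.

\begin{theorem}\label{thm:kernel}
Under Assumption~\ref{ass} there is a constant $c>0$ such that every
$\eps$-factorization of order $N$ satisfies
\[
  \eps\ \ge\ c\,N^{-\frac{2p(3s+1)}{s-2p}}\,(\log2N)^{-\frac{2ps}{s-2p}} .
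\]
\end{theorem}

\begin{proof}
We may assume that $\eps\le1$. Put $\Lambda=N^3\log2N$ and
\[
  \frac1\rho=\Big\lceil\big(2C_1N\Lambda^{2p}/c_0\big)^{1/(s-2p)}\Big\rceil .
\]
Lemma~\ref{lem:poly} provides $T$ and $W$, and Lemma~\ref{lem:key} provides the set
$G$ for this $T$. The measures of $W$ and $G$ add up to more than one, so the two
sets have a common point $w_0$. At this point,
\[
  c_0\Lambda^{-2p}\le\rho^{-2p}\eps+C_1N\rho^{\,s-2p}
  \le\rho^{-2p}\eps+\tfrac12c_0\Lambda^{-2p}.
\]
Therefore
\[
  \eps\ge\tfrac12c_0\,\rho^{2p}\Lambda^{-2p}
  \ge c\,N^{-\frac{2p}{s-2p}}\Lambda^{-\frac{2ps}{s-2p}} .\qedhere
\]
\end{proof}

For $p=2$, Theorem~\ref{thm:kernel} says that
\begin{equation}\label{eq:quartic}
  N\ge c_\beta\,\eps^{-\beta}\qquad\text{for every }\ 0<\beta<\frac{s-4}{12s+4}.
\end{equation}
The right-hand fraction equals $1/64$ at $s=5$ and increases with $s$. To prove
Theorem~\ref{thm:main} it is thus enough to do the following for each of the three
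sets. From a lift of order $N$ and accuracy $\eps$, we must obtain an
$O(\eps)$-factorization of order $N+1$ for a suitable quartic $P$.

\subsection*{Nonnegative forms and moments}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\mathcal P_{n,2q}$ and $\mathcal M_{n,2q}$]
Take $r=4$ and the form
\[
  P(z)=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4 ,
\]
which is nonnegative and not a sum of squares, by Choi and Lam \cite{CL}. For
$s=\lfloor(n-5)/2\rfloor\ge5$ and $d=2s$, Assumption~\ref{ass} holds and
$n\ge d+5$. Split the variables as
$\xi=(\xi_0,\xi',\xi'',\xi''')\in\R\times\R^d\times\R^4\times\R^{n-d-5}$, and put
\[
  f_{A,b}(\xi)=\xi_0^{2q-4}\,P(\xi''-A\xi'-\xi_0b),\qquad
  \xi_{x,y}=(1,x,y,0).
\]
Each $f_{A,b}$ is a nonzero nonnegative form of degree $2q$, and
\[
  f_{A,b}(\xi_{x,y})=P(y-Ax-b).
\]
The function $\mu(A,b)=\int f_{A,b}\,d\nu$ is a polynomial in $(A,b)$, and it is
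positive on the compact set $\mathcal V$.

For $\mathcal P_{n,2q}$, apply Lemma~\ref{lem:fact} to the points
$f_{A,b}/\mu(A,b)$ and the functions $f\mapsto f(\xi_{x,y})$. Then multiply the
factor indexed by $(A,b)$ by $\mu(A,b)$.

For $\mathcal M_{n,2q}$, apply Lemma~\ref{lem:fact} to the points
$\xi_{x,y}^{\otimes2q}/|\xi_{x,y}|^{2q}$ and the linear functions on symmetric
tensors defined by the forms $f_{A,b}$. Then multiply the factor indexed by $(x,y)$
by $|\xi_{x,y}|^{2q}$.

In both cases the Lipschitz constants and the multipliers are bounded, by
compactness. We obtain an $O(\eps)$-factorization of order $N+1$, and
\eqref{eq:quartic} applies.
\end{proof}

\subsection*{Separable states}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\Sep_n$]
Take $r=6$. For $z,z'\in\R^3$, with indices modulo $3$, let
\[
  P(z,z')=\sum_i(z_iz_i')^2+2\sum_i(z_iz_{i+1}')^2-\sum_{i\ne j}z_iz_i'z_jz_j' .
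\]
Choi \cite{Choi} proved that this form is nonnegative and not a sum of squares.
Let $\Omega_0$ be the Hermitian matrix on $\C^3\otimes\C^3$ with quadratic form
\[
  \sum_i|v_{ii}|^2+2\sum_i|v_{i,i+1}|^2-\sum_{i\ne j}\overline{v_{ii}}\,v_{jj}.
\]
At a real product vector $v=z\otimes z'$ this form equals $P(z,z')$. At a complex
product vector it is at least the value of $P$ at the entrywise absolute values,
so it is nonnegative.

For $s=\lfloor(n-4)/2\rfloor\ge5$ and $d=2s$, Assumption~\ref{ass} holds and
$n\ge d+4$. Split $y$, $b$ and the rows of $A$ into two groups of three, indexed by
$j=1,2$. Define vectors $\psi_j=(1,x,y_j,0)\in\C^n$ and linear maps
$L_j:\C^n\to\C^3$ by
\[
  L_j(\xi_0,\xi',\xi'',\xi''')=\xi''-A_j\xi'-\xi_0b_j .
\]
The linear function
\[
  \ell_{A,b}(\varrho)=\tr\big((L_1\otimes L_2)^*\,\Omega_0\,(L_1\otimes L_2)\,\varrho\big)
\]
is nonnegative on $\Sep_n$, and
$\ell_{A,b}(\psi_1\psi_1^*\otimes\psi_2\psi_2^*)=P(y-Ax-b)$. Apply
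Lemma~\ref{lem:fact} to these functions and to the normalized product states.
Multiply the factor indexed by $(x,y)$ by $|\psi_1|^2|\psi_2|^2$, and use
\eqref{eq:quartic}.
\end{proof}

\subsection*{Factor width one}

\begin{proof}[Proof of Corollary~\ref{cor:fw}]
The first inequality follows from Theorem~\ref{thm:main}, and the second holds by
definition. For the third, let $\Xi$ be a set of $O(h^{-(n-1)})$ points that comes
within geodesic distance $h$ of every point of the unit sphere. Let $\mathcal K'$
be the polyhedron of forms $f$ of degree $2q$ with $\int f\,d\nu=1$ and $f\ge0$ on
$\Xi$. It contains $\mathcal P_{n,2q}$.

Write $\|\cdot\|_\infty$ for the maximum norm on the sphere, and let $B$ bound this
norm on $\mathcal P_{n,2q}$. For $f\in\mathcal K'$ put $\delta=\max\{0,-f_{\min}\}$,
where $f_{\min}$ is the minimum of $f$ on the sphere. On a great circle through a
minimizer, $f$ is a trigonometric polynomial of degree at most $2q$ whose
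derivative vanishes at the minimizer. Bernstein's inequality therefore gives
$\delta\le2q^2h^2\|f\|_\infty$.

The form $g=(f+\delta|\xi|^{2q})/(1+\delta)$ lies in $\mathcal P_{n,2q}$, so
$\|f\|_\infty\le(B+1)(1+\delta)$. For small $h$ it follows that $\delta=O(h^2)$ and
$\|f-g\|_\infty=O(h^2)$. Thus $\mathcal K'$ is a polytope, defined by $|\Xi|$
inequalities, within distance $O(h^2)$ of $\mathcal P_{n,2q}$. It has a lift of
block size one and order $|\Xi|$. Take $h$ to be a small multiple of $\sqrt\eps$.
\end{proof}

\subsection*{Hierarchies and disentanglers}

A convex cone $\mathcal Q$ of nonnegative forms of degree $2q$ gives the lower bound
\[
  \lambda_{\mathcal Q}(f)=\sup\{\lambda:\ f-\lambda|\xi|^{2q}\in\mathcal Q\}
\]
on the minimum of $f$ over the unit sphere.

\begin{corollary}\label{cor:hier}
Let $n\ge15$ and $q\ge2$. Suppose that $\mathcal Q$ contains $|\xi|^{2q}$, has a
lift of order $N$, and satisfies
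\[
  f_{\min}-\lambda_{\mathcal Q}(f)\le\eps\,(f_{\max}-f_{\min})
\]
for some $\eps>0$ and all forms $f$ of degree $2q$ on $\R^n$. Then
$N\ge c\,\eps^{-1/65}$, where $c>0$ depends only on $n$ and $q$.
\end{corollary}

\begin{proof}
Let $B$ be as in the previous proof. Every $f\in\mathcal P_{n,2q}$ has
$\lambda_{\mathcal Q}(f)\ge-B\eps$, so $f+2B\eps|\xi|^{2q}\in\mathcal Q$. Hence the
set $\{f\in\mathcal Q:\int f\,d\nu=1\}$ is contained in $\mathcal P_{n,2q}$ and lies
within distance $O(\eps)$ of it. This set has a lift of order $N$, and
Theorem~\ref{thm:main} applies.
\end{proof}

In particular, if such cones form a hierarchy whose level $t$ has order $O(t^a)$,
then the worst-case error at level $t$ is at least a constant times $t^{-65a}$. The
sum of squares hierarchy for quartics on the sphere has error $O(t^{-2})$
\cite{FF}. Exponential convergence is known for trigonometric polynomials under
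conditions on the minimizers \cite{BR}. Corollary~\ref{cor:hier} shows that, in
fifteen or more variables, no hierarchy of this kind converges at such a rate in
the worst case.

An $(\eps,\delta)$-\emph{disentangler} is a quantum channel whose outputs all lie
within trace distance $\eps$ of $\Sep_n$, and come within trace distance $\delta$
of every state in $\Sep_n$; see \cite{GHR}.

\begin{corollary}
For fixed $n\ge14$ and $\eps+\delta>0$, the input dimension $D$ of an
$(\eps,\delta)$-disentangler satisfies $D\ge c\,(\eps+\delta)^{-1/65}$, where $c>0$
depends only on $n$.
\end{corollary}

\begin{proof}
The set of outputs is a linear image of the complex $D\times D$ density matrices,
so it has a real lift of order $2D$. It lies within distance $O(\eps+\delta)$ of
$\Sep_n$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion and future prospects}\label{sec:discussion}

We close with the limitations of the result and the questions they suggest.

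\subsection*{The exponent}

For $\mathcal P_{n,2q}$, the exponent in our lower bound tends to $1/12$ as $n$
grows, while the exponent in the upper bound is $(n-1)/2$. We have determined
neither the optimal exponent nor whether it grows with $n$. The limit $1/12$ comes
from Lemma~\ref{lem:key}, whose proof uses only the number and the degrees of the
minors.

\subsection*{Fewer variables}

The fifteen variables consist of four for the form $P$, one for homogenization and
ten for the smoothing. The last number is what our argument needs to make the error
$\rho^s$ in Lemma~\ref{lem:poly} smaller than the size $\rho^4$ of $P$. The proof
says nothing about the smallest sets without an exact lift, such as the nonnegative
ternary sextics, the nonnegative quaternary quartics, $\Sep_3$, or the copositive
matrices of order five \cite{BKT}. It remains open whether these have approximate
lifts of polylogarithmic size.

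\subsection*{Adaptive schemes}

Theorem~\ref{thm:main} concerns one lift that serves all objective functions. It
therefore applies when a relaxation is fixed in advance and then solved by an
iterative method, such as the rescaling algorithm of \cite{KdK}. In that setting
the number of iterations is logarithmic in $1/\eps$, but the order of the
relaxation must be a power of $1/\eps$. The theorem does not restrict methods that
change the relaxation itself in response to the instance, for example by branching
or by adding basis functions near an approximate minimizer. For the sets considered
here, a purely semidefinite method of size polylogarithmic in $1/\eps$ would have
to adapt to the instance in some such way.

\end{document}
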